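# The Computational Price of Learning the Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster that must predict short sequences can prepare by learning a pool of experts from past sequences and then running Weighted Majority over the pool. With unlimited computation, this scheme competes with the best $r$ context trees with average regret $O(\sqrt{\log(r)/T})$ on sequences of length $T$. Finding the pool, however, is a non-convex problem. Since regret is only logarithmic in the size of the pool, one may hope to gain tractability by learning many more than $r$ experts. We determine how many are needed. To come within $\epsilon$ of the best $r\ge3$ experts in polynomial time, a pool of size $\exp(\Theta(r/\epsilon^2))$ is necessary and sufficient. The best regret that Weighted Majority can attain over an efficiently learned pool is $\Theta(\sqrt{r/T})$. The upper bounds hold for every distribution over sequences, and the lower bounds assume only that $\mathrm{NP}\ne\mathrm{RP}$.

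## 1. Introduction

Prediction with expert advice is useful only if someone supplies good experts. Eban, Birnbaum, Shalev-Shwartz and Globerson (2012) proposed to obtain them from data. Their learner looks for $r$ context trees such that a typical training sequence is predicted well by at least one of them. On a new sequence, the Weighted Majority (WM) algorithm then identifies a suitable tree within order $\log r$ rounds. They showed that a pool with small training loss generalizes. To find the pool they used alternating minimization, which carries no guarantee of reaching a small training loss.

Can a good pool be found efficiently? Hardness of exact minimization would not answer this question, because the learner has an unusual amount of slack. Replacing $r$ experts by $r^{100}$ experts multiplies the regret bound by only ten. An algorithm that is allowed such a large pool might well succeed where exact minimization fails. The relevant quantity is therefore the logarithm of the smallest pool that can be learned efficiently and that performs almost as well as the best $r$ experts.

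We determine this quantity up to a constant factor, and we do the same for the online regret.

| | Unlimited computation | Polynomial time |
|---|---|---|
| Logarithm of pool size, for excess loss $\epsilon$ | at most $\log r$ | $\Theta(r/\epsilon^2)$ |
| Average regret of WM | $O(\sqrt{\log(r)/T})$ | $\Theta(\sqrt{r/T})$ |

Efficiency thus replaces $\log r$ by $r$. It also introduces a severe dependence on accuracy: matching just three experts to within $\epsilon$ takes $\exp(\Omega(1/\epsilon^2))$ experts. On the positive side, the required number of experts does not depend on the size of the trees, their depth, or the alphabet.

Both upper bounds come from one algorithm, which learns a covariance matrix by convex programming and samples experts from the corresponding Gaussian. The lower bounds show that no efficient method of learning a pool does essentially better. They are reductions from the 2-to-1 games theorem. The tight dependence on $\epsilon$ comes from a test that compares three noise levels. A true expert responds linearly to the noise level, starting from zero. We show that the response of a small pool which fails to solve the game is nearly log-convex, and so cannot have that shape.

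## 2. Problem Formulation

Let $\Sigma$ be a finite alphabet whose symbols are encoded as bit strings, and let $\mathcal D$ be an unknown distribution over $\Sigma^T$. Logarithms are natural.

A *context tree* is a finite set of strings, called nodes, that contains the empty string and is closed under taking suffixes. At round $t$ the *active node* is the longest suffix of $\mathbf x_{1:t-1}$ in the tree. An *expert* is a context tree in which every node carries a prediction. The prediction is a symbol for a deterministic expert and a distribution over symbols for a randomized one. Let $L(f,\mathbf x)$ be the expected fraction of rounds on which $f$ errs. The hindsight loss of a pool $F$ is
$$L_{\mathcal D}(F)=\mathbb E_{\mathbf x\sim\mathcal D}\min_{f\in F}L(f,\mathbf x).$$
Let $\mathcal H_s$ be the class of deterministic experts with at most $s$ nodes. Our benchmark is
$$\mathrm{OPT}_r=\min\{L_{\mathcal D}(F):F\subset\mathcal H_s,\ |F|\le r\}.$$

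We allow WM to update its weights with a surrogate loss, as Eban et al. do. Every node of every expert carries a nonnegative *penalty* function on $\Sigma$. A pool is *$\Lambda$-bounded* if all its penalties are at most $\Lambda$.

---

**Weighted Majority (WM)**

**initialize:** a distribution $w_1$ over the pool (uniform by default)
**for** $t=1,\dots,T$
  draw $f\sim w_t$ and predict as $f$ does
  set $w_{t+1}[f]\propto w_t[f]\exp(-\text{penalty of }x_t\text{ at the active node of }f)$

---

We write $\mathrm{WM}(F,\mathbf x)$ for the expected fraction of prediction mistakes, whatever the penalties are, and $\mathrm{WM}_{\mathcal D}(F)$ for its mean under $\mathcal D$. The classical penalty is $\eta$ times the zero-one loss. With $\eta=\sqrt{\log|F|/T}$ it gives (Littlestone and Warmuth, 1994)
$$\mathrm{WM}_{\mathcal D}(F)\le L_{\mathcal D}(F)+\sqrt{4\log|F|/T}.\tag{1}$$

A *learner* receives $s$ and independent samples from $\mathcal D$, and outputs a pool. It lists the nodes of its trees explicitly, and their predictions and penalties must be computable in polynomial time. The trees may have more than $s$ nodes. The learner is *efficient* if, for fixed $r,T,\epsilon$, its running time is polynomial in $s$ and $\log|\Sigma|$. Some such convention is needed, since a single tree with about $|\Sigma|^T$ nodes can store any online predictor.

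## 3. The Learning Algorithm

The set of pools is not convex, but their second moments lie in a simple convex set. We optimize over that set and then return to a pool by sampling.

### 3.1. Score tables and their covariances

Fix a context tree $C$ and a set of symbols $\Gamma\subset\Sigma$. A *score table* $z\in\mathbb R^{C\times\Gamma}$ assigns a vector $z(c)\in\mathbb R^\Gamma$ to each node. Let $\Pi$ be the Euclidean projection onto the probability simplex in $\mathbb R^\Gamma$. The table defines a randomized expert that predicts from $\Pi z(c)$ at node $c$. We use the surrogate
$$\ell(v,y)=1-v_y+\|v-\Pi v\|,$$
where $v_y=0$ if $y\notin\Gamma$. It is convex and 2-Lipschitz in $v$. It is at least the error probability $1-(\Pi v)_y$, with equality on the simplex, and $\ell(0,y)\le2$. Let $\bar\ell(z,\mathbf x)$ be its average over the $T$ rounds.

Let $\mathcal M$ be the set of positive semidefinite matrices indexed by $C\times\Gamma$ in which every diagonal block $M_{cc}$ has trace at most $r$. Define
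$$V(M,\mathbf x)=\min_{z:\ zz^\top\preceq M}\bar\ell(z,\mathbf x)=\min_{\|w\|\le1}\bar\ell(M^{1/2}w,\mathbf x)\in[0,2].\tag{2}$$
This relaxes the hindsight loss. Indeed, if $z_1,\dots,z_r$ are the indicator tables of deterministic experts, then $M=\sum_jz_jz_j^\top$ belongs to $\mathcal M$ and every $z_j$ is feasible in Eq. 2.

By the Schur complement, $zz^\top\preceq M$ is a linear matrix inequality in $(z,M)$. Minimizing an empirical average of $V$ over $\mathcal M$ is therefore a bounded, strictly feasible convex program. We ignore numerical errors, which can be made exponentially small.

### 3.2. The Gaussian Pool algorithm

---

**Gaussian Pool**

**parameters:** $r,s,\epsilon,N$

1. Draw $m_1=\lceil4rs/\epsilon\rceil$ sequences and a uniform position in each. Let $\Gamma$ consist of the symbols at these positions. Let $C$ consist of the suffixes of length less than $s$ of the preceding histories.
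2. Draw $m_2$ further sequences. Find $M\in\mathcal M$ that minimizes their average of $V(M,\mathbf x)$ to within $\epsilon/4$.
3. Output $N$ independent score tables from $\mathcal N(0,(\epsilon^2/r)M)$.

---

The value of $m_2$, set in Lemma 1, is polynomial in $r,s,1/\epsilon$. The running time is $N\cdot\mathrm{poly}(r,s,T,\log|\Sigma|,1/\epsilon)$.

## 4. Analysis

We first analyze the algorithm and then show that both of its guarantees are optimal.

### 4.1. Upper bounds

**Lemma 1** *Let $0<\epsilon\le1$. For a suitable $m_2=\mathrm{poly}(r,s,1/\epsilon)$, the learned matrix satisfies $\mathbb E\,V(M,\mathbf x)\le\mathrm{OPT}_r+\epsilon$. The expectation is over training and a fresh $\mathbf x\sim\mathcal D$.*

**Proof.** Take an expert $f$ from an optimal pool. Call a node $c$ of $f$ *witnessed* if, at some position sampled in Step 1, $c$ is active and $f$ is correct. In that case $c\in C$ and its prediction belongs to $\Gamma$.

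Define $f'$ on the tree $C$ as follows. At node $c'$ it predicts what $f$ predicts on the history $c'$ if that symbol is in $\Gamma$, and an arbitrary symbol of $\Gamma$ otherwise. Whenever the active node of $f$ is witnessed, it is a suffix of the active node of $C$, so $f'$ agrees with $f$.

Let $p_c$ be the probability that $c$ is active and $f$ is correct at a random position. The expected fraction of positions where $f$ is correct and $f'$ errs is at most $\sum_cp_c(1-p_c)^{m_1}\le s/m_1$. Summing over the pool and using the relaxation, we see that $\min_{M\in\mathcal M}\mathbb E_{\mathbf x}V(M,\mathbf x)$ has expectation at most $\mathrm{OPT}_r+\epsilon/4$.

By Eq. 2, $V$ is 2-Lipschitz in $M^{1/2}$ in the Frobenius norm. This matrix ranges over a subset of a ball of radius $\sqrt{r|C|}$ in dimension $(|C||\Gamma|)^2\le(sm_1^2)^2$. A net of that set and Hoeffding's inequality show that polynomially many samples make the expected uniform deviation at most $\epsilon/4$. Step 2 loses at most twice this deviation plus $\epsilon/4$. ∎

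Write a sampled table as $z=Zg$, where $Z=(\epsilon/\sqrt r)M^{1/2}$ and $g$ is a standard Gaussian vector. The rows of $Z$ belonging to any one node form a matrix of Frobenius norm at most $\epsilon$. Hence the surrogate loss of a single round is a convex, $2\epsilon$-Lipschitz function of $g$.

Given $\mathbf x$, let $w$ attain Eq. 2 and put $\mu=(\sqrt r/\epsilon)w$. The same Frobenius bound gives
$$\|\mu\|^2\le r/\epsilon^2,\qquad\mathbb E_{g\sim\mathcal N(\mu,I)}\,\bar\ell(Zg,\mathbf x)\le V(M,\mathbf x)+2\epsilon.\tag{3}$$

**Theorem 1** *Let $0<\epsilon\le1$ and $N=\lceil25\epsilon^{-3}e^{r/\epsilon^2}\rceil$. Run Gaussian Pool, and make each table $z$ a deterministic expert by drawing the symbol at each node $c$ from $\Pi z(c)$. For every $\mathcal D$, the resulting pool satisfies*
$$\mathbb E\,L_{\mathcal D}(F)\le\mathrm{OPT}_r+5\epsilon.$$

**Proof.** Fix $M$ and $\mathbf x$, and write $V=V(M,\mathbf x)$. Consider the event that one sampled expert has $L(f,\mathbf x)\le V+3\epsilon$.

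If $g$ is drawn from $\mathcal N(\mu,I)$, then by Eq. 3 and Markov's inequality this event has probability at least $\epsilon/(V+3\epsilon)\ge\epsilon/5$. The density of $\mathcal N(\mu,I)$ with respect to $\mathcal N(0,I)$ has second moment $e^{\|\mu\|^2}$. By Cauchy–Schwarz, the event has probability at least $\epsilon^2e^{-r/\epsilon^2}/25$ under the actual sampling law.

All $N$ experts miss it with probability at most $e^{-1/\epsilon}\le\epsilon$. The expected hindsight loss on $\mathbf x$ is thus at most $V+4\epsilon$, and Lemma 1 completes the proof. ∎

Together with Eq. 1, this gives online regret $O(\epsilon)$ once $T\ge r/\epsilon^4$. Surrogate penalties reduce the required length to $r/\epsilon^2$. To prove this, we compare a finite pool with WM initialized by a distribution over experts.

**Lemma 2** *Let $P$ be a distribution over experts, and let $F$ consist of $N$ independent draws from $P$. If $\mathbb E_P\exp(-\text{total penalty on }\mathbf x)\ge w$, then*
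$$\mathbb E\,|\mathrm{WM}(F,\mathbf x)-\mathrm{WM}(P,\mathbf x)|\le\frac1{w\sqrt N}.$$

**Proof.** The error probability of WM on a given round is a ratio $U/W$. Here $W\ge w$ is the mean unnormalized weight, and $U$ is the mean of the weight times the expert's error probability. Both are means of $[0,1]$-valued variables, so their empirical versions satisfy $\mathbb E|\hat U-U|,\ \mathbb E|\hat W-W|\le1/(2\sqrt N)$. Since $\hat U\le\hat W$, we have $|\hat U/\hat W-U/W|\le(|\hat U-U|+|\hat W-W|)/W$. ∎

**Theorem 2** *Let $r\le T$, $\epsilon=\sqrt{r/T}$, $\eta=1/\epsilon$ and $N=\lceil e^{8\eta T}/\epsilon^2\rceil$. Run Gaussian Pool, and give each table the penalties $\eta\min\{\ell(z(c),\cdot),\,4NT/\epsilon\}$. For every $\mathcal D$,*
$$\mathbb E\,\mathrm{WM}_{\mathcal D}(F)\le\mathrm{OPT}_r+8\sqrt{r/T}.$$

**Proof.** Fix $M$ and $\mathbf x$, and let $\ell_t(g)$ be the surrogate loss of $Zg$ at round $t$. First run WM on the entire Gaussian with the unclipped penalties $\eta\ell_t$.

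The distribution $P_t$ of $g$ at round $t$ has a log-concave density with respect to the standard Gaussian. Under any such measure, a $K$-Lipschitz function $h$ satisfies $\log\mathbb Ee^{h-\mathbb Eh}\le K^2/2$ (see Ledoux, 2001). Therefore
$$\mathbb E_{P_t}\ell_t\le-\frac1\eta\log\mathbb E_{P_t}e^{-\eta\ell_t}+2\eta\epsilon^2.$$
The logarithms telescope. The Gibbs variational inequality with the measure $\mathcal N(\mu,I)$, together with Eq. 3, gives
$$\frac1T\sum_t\mathbb E_{P_t}\ell_t\le V(M,\mathbf x)+2\epsilon+\frac{\|\mu\|^2}{2\eta T}+2\eta\epsilon^2\le V(M,\mathbf x)+4.5\,\epsilon.$$
The left side bounds the expected fraction of mistakes.

Under the prior, $\mathbb E\ell_t\le2+2\epsilon\le4$. By Jensen's inequality, Lemma 2 applies with $w=e^{-4\eta T}$, so passing to $N$ samples costs at most $\epsilon$. By Markov's inequality, clipping affects one of the $NT$ incurred penalties with probability at most $\epsilon$. Lemma 1 adds a final $\epsilon$. ∎

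The pool size and the bound on the penalties in Theorem 2 depend only on $r$ and $T$.

**Bounded norm trees.** Both theorems also compete with the bounded norm trees of Eban et al., measured by their log-loss $\log\sum_{y'}\exp(\mathbb 1_{[y'\ne y]}-z_y+z_{y'})$. Such a tree adds vectors $u_c$ along the active path. We take the constraint to be $\sum_cd(c)^2\|u_c\|^2\le B^2$, where $B\ge1$ and the root has depth $d(c)=1$. This penalizes deep nodes more heavily, as they intend.

Delete every non-root node that is deeper than $\lceil100B^2\rceil$ or whose subtree contributes less than $1/100$ to this sum. Then $O(B^4)$ nodes remain, and by Cauchy–Schwarz no score changes by more than $0.13$. Whenever the largest pruned score points to a wrong symbol, the original log-loss is at least $\log(1+e^{0.74})>1$. So with $s=O(B^4)$, $\mathrm{OPT}_r$ is at most their optimal hindsight loss.

### 4.2. Lower bounds

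**Theorem 3** *There are absolute constants $c,\epsilon_0>0$ with the following property. Fix $r\ge3$, $0<\epsilon\le\epsilon_0$ and $T\ge r/\epsilon^4$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner that outputs at most $\exp(cr/\epsilon^2)$ experts achieves, for all $s,\Sigma,\mathcal D$,*
$$\mathbb E\,L_{\mathcal D}(F)\le\mathrm{OPT}_r+\epsilon.$$

**Theorem 4** *Fix $r\ge2$, $T\ge\max\{r,12\}$ and $\Lambda<\infty$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner that outputs $\Lambda$-bounded pools, of any size and with any initial weights, achieves, for all $s,\Sigma,\mathcal D$,*
$$\mathbb E\,\mathrm{WM}_{\mathcal D}(F)\le\mathrm{OPT}_r+\tfrac1{100}\sqrt{r/T}.$$

Both theorems allow randomized experts. Theorem 4 concerns the actual mistakes of WM, so it cannot be avoided by sharpening Eq. 1 or by training on the online loss directly. It covers the classical penalties whenever Eq. 1 is non-vacuous, and it covers the pools of Theorem 2.

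The proofs rely on three published results, which we now state.

A *2-to-1 game* is a distribution over edges $e=(u,v,\pi)$ of a bipartite graph, where each $\pi:[2R]\to[R]$ is exactly two-to-one. A labeling assigns $\mathrm{lab}(u)\in[R]$ and $\mathrm{lab}(v)\in[2R]$. It satisfies $e$ if $\pi(\mathrm{lab}(v))=\mathrm{lab}(u)$. The value of the game is the largest probability with which a labeling satisfies a random edge.

**Theorem A** (Dinur et al., 2018; Khot, Minzer and Safra, 2023) *For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$.*

For a function on a finite product space with the uniform measure, let $f=\sum_Sf_S$ be its orthogonal (Efron–Stein) decomposition, and put $\mathrm{Inf}^{\le d}_i(f)=\sum_{S\ni i,\,|S|\le d}\|f_S\|_2^2$. If $f$ takes values in $[0,1]$, these influences sum to at most $d$.

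Given an orthonormal basis $\chi_0=1,\chi_1,\dots$ of functions on $\Omega$, expand a function on $\Omega^R$ as $f(\omega)=\sum_b\hat f(b)\prod_i\chi_{b_i}(\omega_i)$. Let $|b|$ count the nonzero entries of $b$. For independent standard Gaussians $X_{i,l}$, define
$$f_\gamma(X)=\sum_b\gamma^{|b|}\hat f(b)\prod_{i:\,b_i\ne0}X_{i,b_i}.$$

**Theorem B** (Mossel, O'Donnell and Oleszkiewicz, 2010, from Theorem 3.20) *For $\gamma\in(0,1)$ and $\xi>0$ there are $d$ and $\tau>0$, depending only on $|\Omega|,\gamma,\xi$, such that the following holds. If $f:\Omega^R\to[0,1]$ has $\mathrm{Inf}_i^{\le d}(f)\le\tau$ for all $i$, then $f_\gamma$ is within $\xi$ in $L^2$ of its truncation to $[0,1]$.*

**Theorem C** (Mossel, 2010; see Theorem 2.5 in the arXiv version of Austrin and Mossel, 2009) *Let $\nu$ be a distribution on $\Omega^k$ with full support and pairwise independent uniform coordinates. For $\xi>0$ there are $d$ and $\tau>0$, independent of $R$, such that the following holds. Suppose that $f_1,\dots,f_k:\Omega^R\to[0,1]$ and that, for each $i$, at most one $f_t$ has $\mathrm{Inf}_i^{\le d}(f_t)\ge\tau$. Then $|\mathbb E_{\nu^{\otimes R}}\prod_tf_t-\prod_t\mathbb Ef_t|\le\xi$.*

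Given $f:\Omega^{2R}\to[0,1]$ and a map $\pi$, let $f^\pi$ be the same function viewed on $(\Omega^2)^R$, with the coordinates grouped into the blocks $\pi^{-1}(i)$. A set meeting at most $d$ blocks has at most $2d$ elements, so $\mathrm{Inf}_i^{\le d}(f^\pi)\le\sum_{l\in\pi^{-1}(i)}\mathrm{Inf}_l^{\le2d}(f)$. The list $J(f)=\{l:\mathrm{Inf}_l^{\le2d}(f)\ge\tau/2\}$ does not depend on $\pi$, and it satisfies
$$|J(f)|\le4d/\tau,\qquad\mathrm{Inf}^{\le d}_i(f^\pi)\ge\tau\ \Longrightarrow\ i\in\pi(J(f)).\tag{4}$$

**From labeled items to sequences.** Given a game of size $n$, each reduction generates $k\le T/3$ pairs consisting of an *item* and a binary *label*. The items come from a set $\mathcal I$ of polynomial size. We write each pair as three consecutive symbols,
$$\text{tag},\qquad(\text{item},\text{index}),\qquad\text{label},$$
and fill the remaining $T-3k$ positions with tags. Tags are uniform in $\{0,1\}^n$ and indices are uniform in $[n]$, independently of everything else. The three kinds of symbols are distinct. This encoding has three properties.

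(a) Any map from items to labels is implemented by an expert with $s=n|\mathcal I|+1$ nodes. If it errs on a fraction $p$ of the labels, its loss is at most $1-k/T+pk/T$.

(b) At a position that is not a label, any prediction based on the past is correct with probability at most $1/n$.

(c) For any pool of polynomial total size, with probability $1-o(1)$ no tag of a fresh sequence occurs in any node. On that event, every active node is determined by the symbols after the most recent tag. At a cost of $o(1)$, we treat the experts as always behaving this way.

The resulting distribution can be sampled in polynomial time, up to negligible error. By repeatedly running a learner and testing its output, we can estimate its expected loss to any constant accuracy. Suppose that the learner's guarantee on games of high value lies a constant below the loss of every admissible pool on games of low value. Then Theorem A gives $\mathrm{NP}\subset\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. It remains to establish such a gap for each theorem.

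### 4.3. Near log-convexity of correlations

The first lemma is a close relative of a differential inequality of Eldan (2019); see Section 5.

**Lemma 3** *Let $h,f:\mathbb R^m\to[0,1]$ be measurable and not almost everywhere zero. Put $K(\rho)=\mathbb E\,h(X)f(Y)$, where $X,Y$ are jointly Gaussian, each standard, with cross-covariance $\rho I$. For $0\le\rho<1$,*
$$(\log K)''(\rho)\ge-\frac{2}{(1-\rho)^2}\log\frac1{K(\rho)}.$$

**Proof.** We begin with $\rho=0$. Consider the two probability measures whose densities with respect to the Gaussian are $h/\mathbb Eh$ and $f/\mathbb Ef$. Let $a,b$ be their means and $S,Q$ their covariance matrices, which are positive definite. The first terms of the Hermite expansion give
$$\frac{K'(0)}{K(0)}=\langle a,b\rangle,\qquad\frac{K''(0)}{K(0)}=\langle S+aa^\top-I,\ Q+bb^\top-I\rangle.$$
Consequently,
$$(\log K)''(0)=\langle S-I,Q-I\rangle+a^\top(Q-I)a+b^\top(S-I)b.$$

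The relative entropy of the first measure with respect to the standard Gaussian is at most $\log(1/\mathbb Eh)$. It is also at least that of $\mathcal N(a,S)$, since a Gaussian maximizes entropy for a given mean and covariance. Thus
$$2\log(1/\mathbb Eh)\ge\|a\|^2+\operatorname{tr}S-m-\log\det S,$$
and the analogous bound holds for $f$. Since $K(0)=\mathbb Eh\,\mathbb Ef$, adding these relations yields
$$(\log K)''(0)+2\log\frac1{K(0)}\ge\big[\operatorname{tr}(SQ)-m-\log\det(SQ)\big]+a^\top Qa+b^\top Sb\ge0.$$
The bracket is nonnegative because $SQ$ has positive eigenvalues and $x-1-\log x\ge0$.

For general $\rho$, write $X=\sqrt\rho\,W+\sqrt{1-\rho}\,X'$ and $Y=\sqrt\rho\,W+\sqrt{1-\rho}\,Y'$. Here $X',Y'$ have correlation $t$, and $W$ is an independent standard Gaussian. Then
$$K(\rho+(1-\rho)t)=\mathbb E\,K_W(t),$$
where $K_W(t)$ is the conditional correlation given $W$. Each $K_W$ is a power series whose coefficients have absolute sum at most one, so we may differentiate under the expectation.

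At $t=0$, the case already proved gives
$$K_W''\ge\frac{(K_W')^2}{K_W}-2K_W\log\frac1{K_W}.$$
Take expectations, using Cauchy–Schwarz for the first term and concavity of $x\log(1/x)$ for the second. We obtain $(1-\rho)^2K''\ge(1-\rho)^2(K')^2/K-2K\log(1/K)$, which is the claim. ∎

We next transfer this inequality to a discrete space. Let $r\ge3$, and let $\Omega$ be the family of subsets of $[r]$ of size $\lfloor r/3\rfloor$. For $\theta\in[0,1]$, define a distribution $\mu_\theta$ on $[r]\times\Omega^2$ as follows. Draw $A,A'\in\Omega$ independently and uniformly. With probability $1-\theta$, draw $j$ uniformly from $[r]\setminus(A\cup A')$. Otherwise draw $j$ uniformly from $[r]$.

The marginals of $j$ and of $(A,A')$ are uniform for every $\theta$, and
$$\mathbb P[j\in A]=\mathbb P[j\in A']=q\theta,\qquad q=\lfloor r/3\rfloor/r\ge1/5.\tag{5}$$
For $h:[r]^R\to[0,1]$ and $f:(\Omega^2)^R\to[0,1]$, put $G_\theta(h,f)=\mathbb E_{\mu_\theta^{\otimes R}}[hf]$.

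**Lemma 4** *Let $0<\delta<1/4$, $\xi>0$ and $\lambda=\exp(-r/(20480\,\delta^2))$. There are $d$ and $\tau>0$, independent of $R$, with the following property. If no coordinate $i$ has both $\mathrm{Inf}_i^{\le d}(h)\ge\tau$ and $\mathrm{Inf}_i^{\le d}(f)\ge\tau$, then*
$$5G_0-4G_\delta+G_{2\delta}\ge-12\lambda-40\xi.$$

**Proof.** *Diagonalizing $\mu_\theta$.* The distribution $\mu_0$ is invariant under permutations of $[r]$. Hence, on mean-zero functions $\phi$ of $j$, the quadratic form $\|\mathbb E_{\mu_0}[\phi\mid A,A']\|_2^2$ equals $\sigma^2\|\phi\|_2^2$ for some constant $\sigma\ge0$. Taking the trace gives
$$(r-1)\sigma^2=\mathbb E\frac r{r-|A\cup A'|}-1\in(0,2].$$
For $r=3$ this equals $3/2$. In all cases, $0<\sigma^2\le\min\{3/4,\,3/r\}$.

Choose an orthonormal basis $1,\phi_1,\dots,\phi_{r-1}$ on $[r]$. The functions $1$ and $\psi_l=\sigma^{-1}\mathbb E_{\mu_0}[\phi_l\mid A,A']$ are orthonormal, and we complete them to a basis on $\Omega^2$. In these bases,
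$$G_\theta=\sum_b\big(\sigma(1-\theta)\big)^{|b|}\hat h(b)\hat f(b),\tag{6}$$
where $\hat h(b)=0$ if some $b_i\ge r$.

*Removing influential coordinates.* Put $\gamma^2=15/16$. Take $d,\tau_0$ from Theorem B, valid for both spaces, and enlarge $d$ so that $\sigma^d\le\xi$. There are at most $2d/\tau_0$ coordinates at which either function has $\mathrm{Inf}^{\le d}$ greater than $\tau_0$. Average both functions over these coordinates.

This deletes the terms of Eq. 6 that involve them. By Cauchy–Schwarz and the hypothesis, each $G_\theta$ changes by at most $\sigma^d+(2d/\tau_0)\sqrt\tau$. That is at most $2\xi$ if we set $\tau=(\xi\tau_0/2d)^2$. Both averaged functions satisfy the hypothesis of Theorem B.

*Passing to Gaussian space.* For the averaged functions, Eq. 6 is exactly the Gaussian correlation of $h_\gamma$ and $f_\gamma$ at
$$\rho_\theta=\tfrac{16}{15}\sigma(1-\theta)\le\tfrac{15}{16}.$$
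Truncating both polynomials to $[0,1]$ changes this correlation by at most $2\xi$. Now apply $x\mapsto\lambda+(1-\lambda)x$ to both truncated functions, and let $K$ be the resulting correlation function. Then $K\ge\lambda^2$, and
$$K(\rho_\theta)-2\lambda-4\xi\le G_\theta\le K(\rho_\theta)+4\xi.\tag{7}$$

Lemma 3 gives $(\log K)''\ge-1024\log(1/\lambda)$ on $[0,15/16]$. The points $\rho_0,\rho_\delta,\rho_{2\delta}$ are equally spaced, with squared spacing at most $4\delta^2/r$. The second difference of $\log K$ at these points is therefore at least $-4096/20480=-1/5$. Hence
$$5K(\rho_0)+K(\rho_{2\delta})\ge2\sqrt{5K(\rho_0)K(\rho_{2\delta})}\ge2\sqrt5\,e^{-1/10}K(\rho_\delta)\ge4K(\rho_\delta).$$
Combining this with Eq. 7 proves the lemma. ∎

### 4.4. Proof of Theorem 3

Set $\delta=200\epsilon$ and $k=\lfloor T/3\rfloor\ge T/4$. Let $\Omega,\mu_\theta,\lambda$ be as in Section 4.3. Choose the absolute constant $c$ so that $\exp(cr/\epsilon^2)=\lambda^{-1/2}$, and note that $c<1/2$. Let $N\le\lambda^{-1/2}$ bound the pool size.

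Given a game, draw $u$ from its marginal and draw $\mathbf j\in[r]^R$ uniformly. Conditionally on $(u,\mathbf j)$, generate $k$ independent pairs as follows.

1. Draw an edge $(u,v,\pi)$ conditionally on $u$.
2. Let $\theta$ be $0$, $\delta$ or $2\delta$ with probabilities $5/10$, $4/10$ and $1/10$.
3. Generate $\mathbf A\in\Omega^{2R}$ by drawing each block $\pi^{-1}(i)$ independently from $\mu_\theta$ conditioned on $j=j_i$.
4. Output the item $(v,\mathbf A)$, with label $1$ if $\theta=\delta$ and label $0$ otherwise.

**Games of value at least $1-\zeta$.** Fix an optimal labeling. For $j\in[r]$, let expert $j$ predict $1$ exactly when $j\in A_{\mathrm{lab}(v)}$. On a sequence generated from $(u,\mathbf j)$, consider expert $j_{\mathrm{lab}(u)}$. By Eq. 5, on a satisfied edge it predicts $1$ with probability $q\theta$. Its expected label error is thus at most
$$\tfrac4{10}(1-q\delta)+\tfrac1{10}\cdot2q\delta+\zeta\le\tfrac25-\tfrac\delta{25}+\zeta=\tfrac25-8\epsilon+\zeta.\tag{8}$$

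**Games of value at most $\zeta$.** Fix a pool of at most $N$ experts. Using property (c), let $f_{v,a}(\mathbf A)$ be the probability that expert $a$ predicts $1$ after the item $(v,\mathbf A)$, averaged over the index. Treating every other prediction as $0$ can only reduce its label error.

For each $(u,\mathbf j)$, select an expert with the smallest conditional label error. Let $h_{u,a}(\mathbf j)$ indicate that expert $a$ is selected. The mean label error of the selected expert is
$$\frac25+\frac1{10}\,\mathbb E_{(u,v,\pi)}\sum_a\big(5G_0-4G_\delta+G_{2\delta}\big)(h_{u,a},f_{v,a}^\pi).\tag{9}$$

Call an edge *bad* if the hypothesis of Lemma 4 fails for some $a$. Give $u$ the list of coordinates $i$ with $\mathrm{Inf}_i^{\le d}(h_{u,a})\ge\tau$ for some $a$, and give $v$ the list $\bigcup_aJ(f_{v,a})$. These lists have sizes at most $Nd/\tau$ and $4Nd/\tau$. By Eq. 4, on a bad edge they contain a matching pair. Labeling each vertex by a random member of its list shows that
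$$\mathbb P[\text{bad}]\le4(Nd/\tau)^2\zeta.$$

On a bad edge the sum in Eq. 9 is at least $-4$, because $\sum_ah_{u,a}=1$. On every other edge it is at least $-N(12\lambda+40\xi)$. So Eq. 9 is at least
$$\tfrac25-1.2\sqrt\lambda-4N\xi-2(Nd/\tau)^2\zeta.$$
For a sufficiently small absolute $\epsilon_0$, we have $\delta<1/4$ and $1.2\sqrt\lambda\le\epsilon/2$. Choosing first $\xi$ and then $\zeta$ small enough makes the expression at least $2/5-\epsilon$.

It remains to allow the expert to be selected after the sequence is seen. Given $(u,\mathbf j)$, the pairs are independent. Hoeffding's maximal inequality bounds the expected gain from such selection by $\sqrt{\log N/(2k)}\le\sqrt{2c}\,\epsilon\le\epsilon$. By property (b), all the experts together gain at most $N/n=o(1)$ on the other positions. Every admissible pool therefore has
$$L_{\mathcal D}(F)\ge1-\frac kT+\frac kT\Big(\frac25-2\epsilon\Big)-o(1).$$
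By Eq. 8 and property (a), this exceeds the value of $\mathrm{OPT}_r$ in the first case by at least $1.5\epsilon-\zeta-o(1)$. For $\zeta\le\epsilon/4$ we have the required gap. ∎

### 4.5. Proof of Theorem 4

Let $k$ be the largest even integer with $3k\le T$, so that $k\ge4$ and $k\ge T/5$. Put
$$p=\min\{r,k-1\},\qquad\beta=\sqrt{\frac{p-1}{k-1}}.$$
Then $\sqrt{r/(2T)}\le\beta<1$.

We construct a random array with $k$ rows and $p$ independent columns. A column has state $+$ or $-$ with probability $1/(2p)$ each, and state $0$ otherwise. In state $\pm$, draw $k$ independent signs of mean $\pm\beta$. In state $0$, draw $k$ signs uniformly subject to their sum being zero. Each sign is unbiased, and the product of two distinct signs has mean
$$\frac{\beta^2}p-\frac{1-1/p}{k-1}=0.$$
Next, independently replace each sign $b$ by the pair $(b,b)$ with probability $1/2$, and by $(1,-1)$ or $(-1,1)$ with probability $1/4$ each.

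With $\Omega=\{\pm1\}^p$, each row is now an element of $\Omega^2$. The rows are uniform and pairwise independent. Their joint law has full support because $\beta<1$.

Let $j^*$ be the first column of state $+$ if there is one, otherwise the first column of state $0$ if there is one, and otherwise column 1. In every row, each of the two entries in column $j^*$ has mean at least
$$\frac\beta2\Big(1-e^{-1/2}-\frac1{16}\Big)\ge\frac\beta7.\tag{10}$$

Given a game, draw $u$, then $k$ independent edges $(u,v_t,\pi_t)$ at $u$, and an independent array for each $i\in[R]$. Define $\mathbf A_t\in\Omega^{2R}$ by placing row $t$ of array $i$ in block $\pi_t^{-1}(i)$. Draw independent uniform signs $y_1,\dots,y_k$. The $t$-th item is $(v_t,y_t\mathbf A_t)$, and its label is $y_t$.

**Games of value at least $1-\zeta$.** For $j\in[p]$, let expert $j$ respond to the item $(v,\mathbf A)$ with the $j$-th entry of $A_{\mathrm{lab}(v)}$. On a given sequence, consider the expert $j^*$ determined by array $\mathrm{lab}(u)$. By Eq. 10, its expected label error is at most $1/2-\beta/14+\zeta$. Hence
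$$\mathrm{OPT}_r\le1-\frac k{2T}-\frac\beta{70}+\zeta.\tag{11}$$

**Games of value at most $\zeta$.** Fix a $\Lambda$-bounded pool and $\xi>0$. By Lemma 2 with $w=e^{-\Lambda T}$, we may replace it by a uniformly weighted pool whose size depends only on $\Lambda,T,\xi$, while increasing $\mathrm{WM}_{\mathcal D}$ by at most $\xi$. We may assume that predictions at label positions lie in $\{\pm1\}$. Rounding their probabilities and all penalties to a sufficiently fine constant grid changes the label error by at most $\xi$.

Condition on the tags and indices. Let $\varphi_t$ record the following for every expert:

- its penalty at the $t$-th item;
- its prediction at the $t$-th label;
- for each possible value of that label, its penalties at the label and at the next tag, if there is one.

By property (c), $\varphi_t$ is a function of the $t$-th item alone. It takes values in a set $\Phi$ whose size depends only on $\Lambda,T,\xi$. The predictive distribution of WM for $y_t$ is a function of $\varphi_1,\dots,\varphi_t$ and $y_1,\dots,y_{t-1}$.

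Take $d,\tau$ from Theorem C for the law of the rows, with error $\xi/|\Phi|^k$. For $b\in\Phi$, let $f_{v,t,b}(\mathbf A)$ indicate that $\varphi_t(v,\mathbf A)=b$. Put $J_v=\bigcup_{t,b}J(f_{v,t,b})$. This list has size at most $K_0=4k|\Phi|d/\tau$.

For two independent edges at a random $u$, the sets $\pi(J_v)$ and $\pi'(J_{v'})$ intersect with probability at most $K_0^2\zeta$. To see this, label each $v$ by a random member of $J_v$. Label each $u$ by drawing an incident edge and projecting a fresh random member of that neighbor's list. The expected value of this labeling is at least the intersection probability divided by $K_0^2$.

Thus, with probability at least $1-k^2K_0^2\zeta$, the $k$ sets $\pi_t(J_{v_t})$ are pairwise disjoint. Fix such edges, and fix any $y\in\{\pm1\}^k$. Negating the argument of a function preserves its mean and its influences. By Eq. 4 and Theorem C, the law of $(\varphi_1,\dots,\varphi_k)$ is then within $\xi$ in total variation of a product law that does not depend on $y$. Since $y$ is uniform, WM errs on each label with probability at least $1/2-\xi$.

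Adding the other positions by property (b), we conclude that the original pool satisfies
$$\mathrm{WM}_{\mathcal D}(F)\ge1-\frac k{2T}-3\xi-k^2K_0^2\zeta-o(1).$$
Finally, $\beta/70\ge\frac1{99}\sqrt{r/T}$. Choosing first $\xi$ and then $\zeta$ small enough, comparison with Eq. 11 gives the required gap. ∎

## 5. Related Work

The learning problem is due to Eban et al. (2012), whose analysis is statistical. Minimizing the hindsight loss is a segmentation problem in the sense of Kleinberg, Papadimitriou and Raghavan (2004). Deng and Qiao (2024) prove NP-hardness of a related empirical risk minimization problem, in which data sources share a few labeling functions. We are not aware of an earlier tight bound on the enlargement of the pool that makes such a problem tractable.

The ingredients of our algorithm have a long history. Learning a covariance by convex programming follows Argyriou, Evgeniou and Pontil (2008), and Gaussian rounding goes back to Goemans and Williamson (1995). The distance term in the surrogate is borrowed from Cutkosky and Orabona (2018). Exponential weights with a Gaussian prior is studied by van der Hoeven, van Erven and Kotłowski (2018). Regret growing as $\sqrt r$ is familiar from matrix methods that do not output a pool (Hazan, Kale and Shalev-Shwartz, 2012; Herbster, Pasteris and Tse, 2020). Theorem 2 attains this dependence with a finite pool, and Theorem 4 shows that pools cannot improve on it.

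A pool can be viewed as a communication protocol in which the message names an expert. Canonne, Guruswami, Meka and Sudan (2015) found an exponential gap between general protocols and low-influence protocols, together with a Gaussian protocol for the upper bound. This is the phenomenon behind our passage from $\log r$ to $r$.

The block construction for 2-to-1 games, including Eq. 4, follows Dinur, Mossel and Regev (2009). The use of pairwise independence in Theorem 4 follows Austrin and Mossel (2009), and is close in spirit to Austrin and Håstad (2013) and Chan (2016). Eldan (2019) derives an inequality of the form $p''\ge-p'-Cp\log(e/p)$ in his study of correlations of monotone functions. Lemma 3 uses the same mechanism of Gaussian conditioning and an entropy bound, in a form that controls log-convexity for arbitrary bounded functions. The three-level test, and its use to obtain the joint dependence $r/\epsilon^2$, are the main new steps.

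Other computational lower bounds for prediction rest on average-case assumptions, such as random constraint satisfaction (Sharan, Kakade, Liang and Valiant, 2018) or planted clique (Assos, Brahmbhatt and Hazan, 2026). They restrict the form of the predictor less than ours do, while ours need only a worst-case assumption. Under distributional assumptions, higher moments allow mixtures of regressions to be learned from much smaller batches (Kong, Somani, Kakade and Oh, 2020; Diakonikolas et al., 2025). Theorem 4 rules out a comparable improvement for pools of context trees on arbitrary distributions.

## 6. Discussion

Experts can be learned efficiently with no assumption on how the sequences are generated, provided the pool is allowed to grow. The necessary size is $\exp(\Theta(r/\epsilon^2))$, and the best attainable regret of WM is $\Theta(\sqrt{r/T})$. In the worst case, no efficient learner of pools does essentially better than fitting second moments and sampling.

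The lower bounds apply to learners that output context trees, and they leave room for predictors of a different form. They also use large alphabets, as in click prediction. Theorem 3 does not cover $r=2$.

The two optimal guarantees use different numbers of samples from the learned Gaussian, and Theorem 2 uses surrogate penalties. We do not know whether a pool of size $\exp(O(r/\epsilon^2))$, with the classical zero-one update, can achieve regret $O(\epsilon)$ already at length $T=O(r/\epsilon^2)$.
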